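# Soft constraints for pair-acyclic CP-nets: characterization results and an optimal rank-based approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Domshlak, Rossi, Venable and Walsh showed that every acyclic CP-net can be translated into weighted soft constraints, one for each feature and its parents, without losing any entailed preference. We weaken the hypothesis of this theorem and strengthen its conclusion. A translation exists, and can be computed in polynomial time from explicit tables, whenever a dependency graph on *pairs of values* is acyclic. With three values per feature, the graph of such a net can be arbitrary. If the graph of the net has no 2-cycle and no transitive triangle, our condition is also necessary. If either pattern is allowed, deciding whether a translation exists is coNP-hard. Our constraints take vector values, so they can leave outcomes incomparable. On acyclic nets they give the finest approximation that depends only on the graph, the domain sizes, and the ranks of the chosen values in their table rows.

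## 1 Introduction and Motivation

CP-nets [Boutilier et al., 2004] let a user state preferences one feature at a time, conditioned on other features. Soft constraints [Bistarelli et al., 1997] are less convenient to elicit, but they make outcomes easy to compare and combine readily with hard constraints. It is therefore useful to translate the first formalism into the second.

The basic result is due to Domshlak et al. [2003, Theorems 3 and 4]. Every acyclic CP-net has a weighted approximation that preserves all its preferences and has one constraint for each *family*, that is, each feature together with its parents. For bounded in-degree it is built in polynomial time. This result has two limitations. It excludes cyclic nets, and it cannot express incomparability. Brafman et al. [2004] asked about cyclic nets, and about which structural properties permit a compact additive representation. Domshlak et al. proposed partially ordered soft constraints as a route to better precision.

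We address both limitations with one construction. The idea is to record dependence between pairs of values instead of between features. We call a net *pair-acyclic* if this finer relation has no cycle. Every acyclic net is pair-acyclic, and every directed graph without loops carries a pair-acyclic net with three values per feature in which all arcs matter.

We prove that every pair-acyclic net has a preference-preserving approximation on its families, computable in polynomial time from explicit tables (Theorems 3 and 4). On graphs without 2-cycles and transitive triangles, no other net has one, over any strictly monotonic semiring (Theorem 2). Unless P = NP, no polynomial-time criterion for weighted approximations survives when either pattern is admitted (Theorem 1).

For acyclic nets, the construction gives a partial order that is optimal among *rank-based* approximations (Theorem 5). This class includes the weighted approximation of Domshlak et al. and its successors [Li et al., 2011; Laing et al., 2019]. For every acyclic graph and all domain sizes, our order is exact on some net with that graph.

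## 2 Formalisms for Preferences

### 2.1 Soft constraints

A c-semiring is a set of preference levels, partially ordered with least element $\mathbf 0$, together with a combination operator $\times$. We use that $\times$ is associative, commutative and monotone, and that $\mathbf 0$ is absorbing; see [Bistarelli et al., 1997] for the full definition. A soft constraint assigns a level to each tuple of values of its variables. A set of such constraints (an SCSP) evaluates a complete assignment by combining the levels of its tuples.

The *weighted*, or min+, semiring consists of penalties in $[0,\infty]$. Penalties are added, and smaller is better. Its $k$-fold product is again a c-semiring, in which vectors are added and compared coordinatewise. A c-semiring is *strictly monotonic* if $a<b$ and $c\ne\mathbf 0$ imply $a\times c<b\times c$. The weighted and probabilistic semirings are examples.

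### 2.2 CP-nets

A CP-net $N$ has $n$ features. Each feature $X$ has a finite domain $D(X)$ of size $d_X\ge2$ and a set $Pa(X)$ of other features, its parents. The graph of $N$ has an arc from each parent to its child, and may contain cycles. For each assignment $u$ to $Pa(X)$, the table of $X$ has a *row*, which is a strict total order $\succ_u$ on $D(X)$. Tables are given explicitly.

An *outcome* $o$ assigns a value $o[X]$ to every feature. The *rank* $r_X(o)$ is the number of values preferred to $o[X]$ in the row selected by $o$. An *improving flip* replaces the value of one feature by a better value in that row. We write $\alpha\succ\beta$ if a nonempty sequence of improving flips leads from $\beta$ to $\alpha$. The net is *consistent* if $\succ$ is asymmetric, or equivalently if there is no infinite improving sequence.

Our running example has a main course $M$, a wine $W$ and a starter $S$. Its graph is the cycle $M\to W\to S\to M$.

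| Feature | Condition | Row |
|---|---|---|
| $W$ | fish | white $\succ$ red |
| | beef or lamb | red $\succ$ white |
| $S$ | white | salad $\succ$ soup |
| | red | soup $\succ$ salad |
| $M$ | salad | fish $\succ$ lamb $\succ$ beef |
| | soup | fish $\succ$ beef $\succ$ lamb |

Following Domshlak et al., we call an SCSP *information preserving* if it makes $\alpha$ strictly better than $\beta$ whenever $\alpha\succ\beta$. It suffices to check this on single flips.

Their *SC-net* amounts to one soft constraint on each family $F_X=\{X\}\cup Pa(X)$. Accordingly, a *weighting* of $N$ is a function
$$\Phi(o)=\sum_X g_X(o[F_X]),$$
where the $g_X$ take values in $[0,\infty)^k$ for some $k$. It is information preserving if every improving flip raises no coordinate and lowers at least one. Adding its coordinates then gives an ordinary weighted SCSP that is also information preserving.

## 3 Consistency and Approximability

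Call $N$ *approximable* if it has an information-preserving weighting. Every approximable net is consistent.

Consistency is PSPACE-complete for general sets of conditional statements [Goldsmith et al., 2008]. Approximability can be written as a linear program, but the program is exponential in the size of a feature's Markov blanket [Brafman et al., 2004]. Some positive results are known for special cyclic Boolean nets [Domshlak and Brafman, 2002; Brafman and Domshlak, 2008]. Others require a compatible conditional lexicographic order, which compares features one at a time (a *cs-tree*) [Wilson, 2011; Rauer and Basu, 2026] or a few at a time [Fargier and Mengin, 2021].

Two graph patterns matter here. A *2-cycle* consists of arcs $X\to Y$ and $Y\to X$. A *transitive triangle* consists of arcs $X\to Y$, $Y\to Z$ and $X\to Z$. We call a graph *plain* if it contains neither. We first show that each pattern makes approximability hard, and then characterize approximability on plain graphs. Both arguments use an elementary fact about rings.

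**Lemma 1.** *Confine features $Y_1,\dots,Y_\ell$, where $\ell\ge3$, to two values each, and fix all other features. Suppose the better value of each $Y_i$ is then a nonconstant function of $Y_{i-1}$ alone, with indices modulo $\ell$. Then the net is inconsistent.*

**Proof.** Call $Y_i$ violated if it has its worse value. Choose values so that $Y_2$ is violated and $Y_3$ is not. Whenever both kinds of feature occur, some violated feature is followed by an unviolated one. Flipping it moves the violation forward and preserves the number of violations. This can be repeated forever. $\Box$

**Theorem 1.** *Deciding approximability is coNP-hard in each of these cases:*

1. *Boolean nets with in-degree at most 8 and no 2-cycle;*
2. *nets with at most three values per feature, in-degree at most 5 and no transitive triangle.*

**Proof.** We reduce from 3-CNF unsatisfiability, using a ring that any false clause breaks. This idea comes from the hardness proof for conditional acyclicity [Brafman et al., 2006]. The additional task is to obtain a weighting when the formula is unsatisfiable.

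Let the clauses be $K_1,\dots,K_q$, with $q\ge3$ and indices modulo $q$. Each propositional variable becomes a parentless feature that prefers false. Let $f_j$ be 1 if $K_j$ is false and 0 otherwise, and put
$$w_i=\sum_j f_j\cdot\big((j-i)\bmod q\big).$$
Then $w_i-w_{i+1}=\sum_jf_j-qf_i$. For an unsatisfiable formula, every outcome therefore satisfies
$$f_i=0\ \Longrightarrow\ w_i>w_{i+1}.\tag{1}$$

We will add childless Boolean features, called sinks, with arbitrary tables. Their families supply the scopes we need. Let $R$ be the total rank of the propositional variables and $L$ the total rank of the sinks.

To prove approximability, it suffices to give a list of integer-valued weightings that decreases lexicographically under every improving flip. Reading the list as digits in a sufficiently large base gives a single weighting.

*Case 1.* Add Boolean features $Y_1,\dots,Y_q$. The parents of $Y_{i+1}$ are $Y_i$ and the variables of $K_i$. It prefers the value of $Y_i$ if $K_i$ is true, and prefers 0 otherwise. For each $i,j$, add a sink whose parents are $F_{Y_i}$ and the variables of $K_j$.

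If the formula is satisfiable, Lemma 1 shows that the net is inconsistent. Otherwise put $\Psi=\sum_i(w_i+1)r_{Y_i}$. Each term $f_jr_{Y_i}$ depends only on a sink's family, so $\Psi$ is a weighting. An improving flip of $Y_i$ lowers $r_{Y_i}$ by one, and can raise $r_{Y_{i+1}}$ only if $f_i=0$. By (1), it lowers $\Psi$. Hence $(R,\Psi,L)$ is a suitable list.

*Case 2.* Add a ring $U_1,V_1,\dots,U_q,V_q$ of features with domain $\mathbb Z_3$. Each has its two ring neighbours as parents, and $V_i$ also has the variables of $K_i$. For each $i,j$, add a sink whose parents are $U_i$, $U_{i+1}$ and the variables of $K_j$. The graph is bipartite, with the $V_i$ and the sinks on one side, so it has no triangle.

Define the differences $a_i=U_i-V_i$ and $b_i=V_i-U_{i+1}$, represented in $\{0,1,2\}$. With brackets denoting indicators, put
$$E=\sum_i\big([a_i=2]+2[b_i=2]\big).$$
A flip of $V_i$ changes $(a_i,b_i)$, and a flip of $U_{i+1}$ changes $(b_i,a_{i+1})$. In both cases the sum of the two differences is preserved modulo 3. The three values of a ring feature thus correspond to one of
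$$\{00,12,21\},\qquad\{10,01,22\},\qquad\{11,02,20\}.$$
Each ring feature prefers smaller $E$. The only tie is between $10$ and $01$. Break it in favour of $01$, except that $V_i$ prefers $10$ when $K_i$ is false.

Suppose the formula is satisfiable. Fix a satisfying assignment, and give three differences the value 1 and the others the value 0. This is possible because their sum is 0 modulo 3. Some 1 is always followed by a 0 and can be advanced by an improving flip. The net is inconsistent.

Suppose the formula is unsatisfiable. Put $T_i=(U_i-U_{i+1})\bmod 3$, and define the weightings
$$B=\sum_i\Big([\,b_i=1\text{ and }(f_i=1\text{ or }a_i=2)\,]+[\,a_i=0\text{ and }b_i=2\,]\Big),$$
$$\Psi=\sum_iw_iT_i,\qquad A=\sum_i[a_i=1].$$
We claim that $(R,E,B,\Psi,A,L)$ is a suitable list. Only the tie-breaking flips need checking, and they leave $R$ and $E$ unchanged.

- If $V_i$ flips and $f_i=1$, then $B$ falls.
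- If $V_i$ flips and $f_i=0$, then $B$ and $\Psi$ are unchanged and $A$ falls.
- If $U_{i+1}$ flips and $f_i=1$, $a_i=2$ or $b_{i+1}=2$, then $B$ falls.
- If $U_{i+1}$ flips in any other situation, then $B$ is unchanged, $T_i$ falls by one and $T_{i+1}$ rises by one. By (1), $\Psi$ falls. $\Box$

We now define our criterion. A *pair* of $X$ is a two-element subset of $D(X)$, labelled by $X$. The *pair graph* of $N$ has the pairs of all features as nodes. It has an arc
$$(X,\{x,x'\})\to(Y,\{y,y'\})$$
if $X\in Pa(Y)$ and, for some assignment $z$ to the other parents of $Y$, the rows $xz$ and $x'z$ order $y$ and $y'$ differently. The net is *pair-acyclic* if this graph has no directed cycle. This can be tested in polynomial time by comparing rows.

Every acyclic net is pair-acyclic. So is the running example. There, {fish, beef} and {fish, lamb} point to {white, red}, which points to {salad, soup}, which points to {beef, lamb}. There are no other arcs.

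More generally, take any directed graph without loops, and give each feature the domain $\{0,1,2\}$. Let 0 always be best, and let the order of 1 and 2 depend on the parity of the number of parents with value 0. Every parent matters, yet all arcs of the pair graph go from pairs containing 0 to pairs $\{1,2\}$. If the graph is strongly connected, every nonempty proper set of features has a member with a parent outside it. Thus no compatible lexicographic order can compare such a set first.

For Boolean nets, the pair graph is just the graph of the net without its redundant arcs. The extension beyond acyclic nets therefore needs features with at least three values.

A *replica* of $N$ is a net assembled from copies of its tables. Formally, it is a net $N'$ with a map $\pi$ from its features to those of $N$ that preserves domains, maps each $Pa(X)$ bijectively onto $Pa(\pi(X))$, and preserves tables. On graphs, such maps are known as fibrations [Boldi and Vigna, 2002].

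**Theorem 2.** *Consider the following properties of a CP-net $N$.*

- *(a) $N$ is pair-acyclic.*
- *(b) Every replica of $N$ is consistent.*
- *(c) $N$ is approximable.*
- *(d) Over some strictly monotonic c-semiring, $N$ has an information-preserving SCSP with one constraint per family.*

*For every net, (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). If the graph of $N$ is plain, all four properties are equivalent. In particular, approximability is decidable in polynomial time on plain graphs.*

**Proof.** The implication (a) $\Rightarrow$ (c) is Theorem 3 below, and (c) $\Rightarrow$ (d) follows by adding coordinates. The map of a replica sends arcs of its pair graph to arcs of the pair graph of $N$. Replicas of pair-acyclic nets are therefore pair-acyclic, and Theorem 3 gives (a) $\Rightarrow$ (b).

Now suppose that (a) fails. Take a closed walk $(Y_1,P_1),\dots,(Y_\ell,P_\ell)$ in the pair graph, with $\ell\ge3$ and indices modulo $\ell$. Features may repeat. Let $z_i$ be an assignment to $Pa(Y_i)\setminus\{Y_{i-1}\}$ that witnesses the arc into position $i$. For $x\in P_{i-1}$, let $\varphi_i(x)$ be the better member of $P_i$ in row $xz_i$. Then $\varphi_i:P_{i-1}\to P_i$ is a bijection.

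*Property (b) fails.* Take disjoint copies $N_1,\dots,N_\ell$ of $N$, and add a new copy $Y_i'$ of each $Y_i$. The parents of $Y_i'$ are $Y_{i-1}'$ and the copies in $N_i$ of the remaining parents of $Y_i$. This is a replica. Fix those remaining parents to $z_i$, confine $Y_i'$ to $P_i$, and apply Lemma 1.

*If the graph is plain, (d) fails.* We exhibit improving flips whose starting outcomes and ending outcomes contain the same multiset of family tuples. This is a cancellation argument of the kind used in additive measurement [Scott, 1964].

Position $i$ has four associated tuples $(x,y,z_i)$ on $F_{Y_i}$, where $x\in P_{i-1}$ and $y\in P_i$. Call the two with $y=\varphi_i(x)$ *matched*, and the other two *mismatched*.

For each $i$ and $x\in P_{i-1}$, let $y=\varphi_i(x)$ and let $\bar y$ be the other member of $P_i$. Flip $Y_i$ from $\bar y$ to $y$ in the following context:

- the parents of $Y_i$ have the values $xz_i$;
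- $Y_{i+1}$ has the value $\varphi_{i+1}(\bar y)$, and its other parents have the values $z_{i+1}$;
- all remaining features have fixed values, independent of $x$.

Since the graph is plain, $Pa(Y_i)$ is disjoint from the family of every child of $Y_i$. The context is therefore well defined, and the flip is improving.

Consider the two flips at position $i$ together. On $F_{Y_i}$, they replace the two mismatched tuples of position $i$ by its two matched tuples. On $F_{Y_{i+1}}$, they replace the two matched tuples of position $i+1$ by its two mismatched tuples. The family of any other child of $Y_i$ contains neither $Y_{i-1}$ nor $Y_{i+1}$, again because the graph is plain. On that family the two flips are inverse to each other. No other family changes. Summed over $i$, all changes cancel.

Write these $2\ell$ flips as $\beta_j\to\alpha_j$, and let $v$ evaluate an SCSP as in (d). The multiset identity gives
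$$\prod_jv(\beta_j)=\prod_jv(\alpha_j).$$
Since $v(\alpha_j)>v(\beta_j)$, no tuple of any $\alpha_j$ has level $\mathbf 0$. By the identity, neither does any tuple of a $\beta_j$. In a strictly monotonic semiring, products of nonzero levels are nonzero. Replacing the factors $v(\beta_j)$ by $v(\alpha_j)$ one at a time therefore strictly increases the product, a contradiction. $\Box$

By (b), the pair-acyclic nets form the largest class of consistent nets that is closed under taking replicas. This statement needs no restriction on the graph.

## 4 Approximating CP-nets with Partially Ordered Soft Constraints

Earlier weighted approximations make each feature outweigh its children. This principle underlies UCP-nets [Boutilier et al., 2001], the min+ construction of Domshlak et al., the penalties of Li et al. [2011] and the outcome ranks of Laing et al. [2019]. It cannot hold around a cycle of features.

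We keep the principle but change it in two ways. Each feature receives several local penalties, which distinguish its values progressively more finely. We also keep a separate running total for each penalty.

### 4.1 Vector-valued soft constraints

Let $N$ be pair-acyclic. Number its pairs $1,\dots,m$ so that every arc goes from a smaller number to a larger one. Let $X_t$ be the feature of pair $t$. For each $t$, we define three objects.

**The partition $\Pi_t$.** Form a graph on $D(X_t)$ whose edges are the pairs of $X_t$ numbered above $t$. Let $\Pi_t$ be its partition into connected components. Two values in different classes are *separated*; their pair necessarily has number at most $t$. If $t$ is the last pair of its feature, all distinct values are separated.

**The local penalty $h_t$.** A *$t$-chain* in a row of $X_t$ is a sequence of values in which each value is better than the previous one and is separated from it by $\Pi_t$. Let $h_t(o)$ be the largest number of steps in a $t$-chain starting at $o[X_t]$, in the row selected by $o$. This depends only on the family of $X_t$, and $0\le h_t\le d_{X_t}-1$.

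**The counter $c_t$.** Let $p(X,t)$ be the largest $s<t$ with $X_s=X$, or 0 if there is none. Put $c_0=0$ and
$$c_t=h_t+(d_{X_t}-1)\sum_{X\in Pa(X_t)}c_{p(X,t)}.\tag{2}$$

Expanding (2) gives $c_t=\sum_s\lambda_{s,t}h_s$ with nonnegative integer coefficients. Thus $c=(c_1,\dots,c_m)$ is a weighting: coordinate $t$ of the constraint on $F_X$ is $\sum_{s:X_s=X}\lambda_{s,t}h_s$.

In the running example, number the five pairs in the order listed in Section 3. Then $\Pi_1$ has one class, $\Pi_2$ separates fish from meat, and
$$c_1=0,\quad c_2=[M\ne\text{fish}],\quad c_3=r_W+c_2,\quad c_4=r_S+c_3,\quad c_5=r_M+2c_4.$$
The main course contributes twice, once before the wine and once after the starter.

**Lemma 2.** *Consider an improving flip of $X$ from $x$ to $x'$.*

1. *If $X=X_t$, then $h_t$ does not rise. It falls by at least one if $\Pi_t$ separates $x$ and $x'$.*
2. *If $X\ne X_t$ and $h_t$ changes, then $X\in Pa(X_t)$, the index $s=p(X,t)$ is nonzero, and $\Pi_s$ separates $x$ and $x'$.*

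**Proof.** For the first part, the row of $X$ is unchanged. Take a longest $t$-chain starting at $x'$. If $x$ and $x'$ are separated, put $x$ in front of it. Otherwise replace $x'$ by $x$. The result is still a $t$-chain, since the row is transitive and the two values lie in the same class.

For the second part, $X$ must be a parent of $X_t$, since $h_t$ depends only on that family. Suppose that $s=0$, or that $\Pi_s$ does not separate $x$ and $x'$. No pair of $X$ has a number in $\{s+1,\dots,t\}$. Hence $x$ and $x'$ are joined by a path of pairs of $X$, all numbered above $t$.

None of these pairs has an arc to a pair numbered at most $t$. As $X$ moves along the path with the other parents fixed, the order of any two values separated by $\Pi_t$ therefore stays the same. So the rows before and after the flip have the same $t$-chains, and $h_t$ is unchanged. $\Box$

**Theorem 3.** *For every pair-acyclic CP-net, the weighting $c$ is information preserving. More precisely, an improving flip of $X$ raises no counter and lowers the counter of the last pair of $X$.*

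**Proof.** Fix an improving flip of $X$ from $x$ to $x'$. We show by induction on $t$ that $c_t$ does not rise, and that it falls by at least one if $X_t=X$ and $\Pi_t$ separates $x$ and $x'$.

By induction, no counter on the right of (2) rises. If $X_t=X$, both claims follow from the first part of Lemma 2. If $X_t\ne X$ and $h_t$ is unchanged, there is nothing more to prove.

In the remaining case, the second part of Lemma 2 and the induction hypothesis show that $c_{p(X,t)}$ occurs in (2) and falls by at least one. Its coefficient is $d_{X_t}-1$, and $h_t$ rises by at most that amount. Hence $c_t$ does not rise.

Finally, the partition of the last pair of $X$ separates $x$ and $x'$, so its counter falls. $\Box$

The proof uses only transitivity of the rows. It therefore also covers partially ordered rows, provided that a change between comparable and incomparable also creates an arc of the pair graph.

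**Theorem 4 (Complexity).** *For a pair-acyclic net with explicit tables, the weighting $c$ can be constructed in time polynomial in the size of the net. No bound on degrees or domain sizes is needed.*

**Proof.** There are $m=\sum_X\binom{d_X}{2}$ pairs. The pair graph, its numbering and the partitions are computed in polynomial time. Each entry of $h_t$ is the length of a longest path in an acyclic graph on $D(X_t)$. With $d=\max_Xd_X$, induction on (2) gives $\lambda_{s,t}\le(nd)^t$, so the coefficients have $O(m\log(nd))$ bits. The output contains $m$ numbers for each value in each row. $\Box$

### 4.2 Rank-based approximations of acyclic nets

Suppose now that the graph of $N$ is acyclic. Number the pairs feature by feature, following a topological order. For the last pair of $X$, the local penalty is the rank $r_X$. Its counter, which we denote by $C_X$, satisfies
$$C_X=r_X+(d_X-1)\sum_{Z\in Pa(X)}C_Z.\tag{3}$$
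By Theorem 3, these $n$ counters already form an information-preserving weighting. Their sum is the penalty function of Li et al. [2011]; the gain in precision comes from keeping them separate.

Choosing values in topological order shows that $o\mapsto r(o)=(r_X(o))_X$ is a bijection from outcomes to $\prod_X\{0,\dots,d_X-1\}$. By (3), the counters determine the ranks. The strict order of our SCSP is therefore
$$\alpha\gg\beta\quad\Longleftrightarrow\quad\alpha\ne\beta\ \text{ and }\ C_X(\alpha)\le C_X(\beta)\text{ for every }X.$$
Once the ranks have been read, (3) decides this with $O(n+e)$ arithmetic operations, where $e$ is the number of arcs.

Fix an acyclic graph and its domain sizes. A *rank-based approximation* is a binary relation $Q$ on rank vectors such that, in every net with this graph and these sizes,
$$\alpha\succ\beta\ \Longrightarrow\ r(\alpha)\mathrel{Q}r(\beta).$$
We do not require $Q$ to be additive, transitive or efficiently computable. The relation $\gg$ is of this kind.

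Call a net *alternating* if $D(X)=\{0,\dots,d_X-1\}$ and each feature has a constant $\varepsilon_X\in\{0,1\}$ that determines its table as follows. The row is $0\succ1\succ\dots\succ d_X-1$ when $\varepsilon_X$ plus the sum of the parent values is even, and is the reverse order otherwise. This is the reversal rule of reflected Gray codes. Alternating nets exist for every graph and all domain sizes, and all their arcs matter.

**Theorem 5.** *Fix any acyclic graph and any domain sizes.*

1. *On every alternating net, $\alpha\gg\beta$ holds if and only if $\alpha\succ\beta$.*
2. *On every net, $\alpha\gg\beta$ implies $r(\alpha)\mathrel{Q}r(\beta)$ for every rank-based approximation $Q$. Thus $\gg$ is the finest rank-based approximation.*

**Proof.** For the first part, one direction is Theorem 3. For the other, we turn counts into a sequence of flips, much as one does with the state equation of an acyclic Petri net [Murata, 1989].

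Suppose $\alpha\gg\beta$, and put $k_X=C_X(\beta)-C_X(\alpha)\ge0$. We add features in topological order. On the features added so far, we maintain an improving sequence from $\beta$ to $\alpha$ in which each $X$ flips exactly $k_X$ times and every flip changes a value by $\pm1$.

Let $Y$ be the next feature, and put $\delta=d_Y-1$. The current sequence contains $J=\sum_{Z\in Pa(Y)}k_Z$ flips of parents of $Y$. Each of them reverses the row of $Y$. By (3),
$$k_Y=r_Y(\beta)-r_Y(\alpha)+\delta J.$$
We insert flips that move $Y$ to the next better value. Each lowers its rank by one and changes its value by $\pm1$. None affects the rows of earlier features.

If $J=0$, insert $r_Y(\beta)-r_Y(\alpha)=k_Y\ge0$ such flips. If $J\ge1$, insert

- $r_Y(\beta)$ flips before the first parent flip;
- $\delta$ flips between each two consecutive parent flips;
- $\delta-r_Y(\alpha)$ flips after the last parent flip.

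The rank of $Y$ is then 0 just before each parent flip and $\delta$ just after it, so all inserted flips are available. Their total number is $k_Y$.

In both cases, $Y$ ends with rank $r_Y(\alpha)$ in the row selected by $\alpha$, and hence with the value $\alpha[Y]$. This completes the induction. The final sequence is nonempty because $\alpha\ne\beta$.

For the second part, suppose $\alpha\gg\beta$ in an arbitrary net. In an alternating net with the same graph and domain sizes, take the outcomes $\alpha',\beta'$ with rank vectors $r(\alpha),r(\beta)$. They have the same counters as $\alpha,\beta$, so the first part gives $\alpha'\succ\beta'$. The definition of $Q$ now gives $r(\alpha)\mathrel{Q}r(\beta)$. $\Box$

The first part gives exact dominance testing for alternating tables on arbitrary acyclic graphs and domains. Boolean trees without redundant arcs are a special case, already known to be tractable [Boutilier et al., 2004; Bigot et al., 2013].

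### 4.3 Comparing the approximations

The scores of Domshlak et al., Li et al. and Laing et al. are affine functions of the rank vector. Their coefficients depend only on the graph and the domain sizes, so all three are rank-based. So is lexicographic comparison of rank vectors along a topological order. For acyclic nets, Theorem 5 gives the following picture.

| In the CP-net | min+ | Counters | Counters on an alternating net |
|---|---|---|---|
| ordered | same order | same order | same order |
| incomparable | ordered or tied | incomparable, unless every rank-based approximation imposes the same order | incomparable |

The difference can be exponential. Take a Boolean alternating net consisting of a root with $q$ disjoint paths of two further features below it. The ranks of two independent uniform outcomes are independent uniform bits. If some path has ranks $(1,1)$ in $\alpha$ and $(0,0)$ in $\beta$, its last counter rules out $\alpha\gg\beta$. Thus our approximation, which is exact here, orders at most a fraction $2(15/16)^q$ of all pairs.

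Every information-preserving approximation over a totally ordered semiring orders at least half of the pairs of this net. Indeed, an outcome can tie with at most one of two outcomes that differ only at the root. The intersection of all compatible cs-tree orders also orders at least half of them, because each such tree must compare the root first.

Our optimality claim concerns rank-based approximations only. Methods that consult more of the tables may detect further incomparabilities on particular nets. These include symbolic weights for Boolean features [Wilson et al., 2019] and cs-tree approximations [Wilson, 2011; Rauer and Basu, 2026]. We do not claim to refine them on every net. Intersecting any information-preserving approximation with $\gg$ is again information preserving, so the methods can be combined.

## 5 Future Work

Theorem 1 leaves room for combinatorial criteria on bounded-degree graphs that contain 2-cycles or transitive triangles, where linear programming already decides approximability. For cyclic nets, our counters depend on the numbering of the pair graph, and we have no analogue of Theorem 5. Finally, for partially ordered rows we have shown only that pair-acyclicity is sufficient, and a matching necessary condition remains to be found.
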